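# A Short Proof of ForWaRD's Optimal MSE Decay Rate in the Dense Besov Range

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short proof of the optimality theorem of Neelamani, Choi, and Baraniuk for *Fourier-wavelet regularized deconvolution* (ForWaRD). The setting is a signal in $B^s_{p,q}$ with $1<p,q<\infty$, a blur whose frequency response has order $(1+|k|)^{-\nu}$, and $N$ samples in white Gaussian noise. Assume sufficiently smooth wavelets, suitable hard thresholds, and the original condition on the Tikhonov parameter. We prove that the mean-squared error (MSE) decays at the optimal rate $N^{-2s/(2s+2\nu+1)}$ when $s>\max(0,(2\nu+1)(1/p-1/2))$. The upper bound reduces to one scalar inequality, a one-line bias estimate, and two geometric series. It needs neither the Besov smoothness of the Fourier-shrunk signal nor the rate theorem for *wavelet-vaguelette deconvolution* (WVD), which follows as a special case. For $p\ge2$, our range of $s$ is the published one. For $p<2$, the published range is wider, and we prove that no estimator attains the stated rate on the extra part.

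*Index Terms*—Besov spaces, deconvolution, minimax rate, thresholding, Tikhonov regularization, wavelets.

## I. INTRODUCTION

Undoing a blur amplifies the noise at the frequencies that the blur suppresses. The ForWaRD algorithm of Neelamani, Choi, and Baraniuk [1] damps those frequencies with a Tikhonov filter and then thresholds the wavelet coefficients of the result. Their main theorem [1, Prop. 3] asserts that this combination is rate optimal if the damping vanishes quickly enough as the number of samples grows.

### A. Problem Statement

Let $x\in\mathbb R^N$, $N=2^J$, hold the samples of a real 1-periodic signal $f\in B^s_{p,q}$. We wish to estimate $x$ from

$$y=\mathcal Hx+\gamma, \tag{1}$$

where $\gamma$ is white Gaussian noise with fixed variance $\sigma^2>0$. The known operator $\mathcal H$ is a real circular convolution. For fixed $\nu,c_1,c_2>0$, its frequency response satisfies

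$$c_1(1+|k|)^{-\nu}\le|H_k|\le c_2(1+|k|)^{-\nu},\qquad -N/2<k\le N/2. \tag{2}$$

The case in [1] is $c_1=c_2$. Throughout, $1<p,q<\infty$ and $s>\max(0,1/p-1/2)$. We write

$$r:=\frac{2s}{2s+2\nu+1},\qquad s_*:=\min\Big(s,\ s+\frac12-\frac1p\Big). \tag{3}$$

The theorem says that ForWaRD's per-sample MSE is $O(N^{-r})$ and that no estimator has a faster rate for every $f$.

One hypothesis needs correcting. For $p<2$, the statement in [1] asks that $s$ exceed each of $1/p-1/2$ and $(2/p-1)\nu$. In fact, $s$ must exceed their *sum*:

$$\delta:=p\Big[s-(2\nu+1)\Big(\frac1p-\frac12\Big)\Big]>0. \tag{4}$$

This *dense range* condition is automatic for $p\ge2$. We prove the theorem whenever (4) holds and disprove it whenever (4) fails.

### B. Approach

The proof in [1, Apps. C and D] has three parts. It shows that the Fourier-shrunk signal remains in $B^s_{p,q}$, using the Marcinkiewicz multiplier theorem and results on Besov multipliers. It then quotes Donoho's WVD theorem [2], both for the thresholding error and for optimality. Finally, it bounds the Fourier distortion by splitting the frequencies into three ranges, decomposing one range dyadically, and distinguishing cases.

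We observe that the first part can be dropped. The thresholding error is controlled by the signal's coefficients clipped at the threshold, and clipping is a contraction. The Tikhonov filter therefore adds at most a constant times its own distortion to the error bound, whatever it does to smoothness. The distortion, in turn, is bounded at all frequencies at once by $\min(1,t)\le t^a$. We prove the remaining WVD estimates directly.

### C. Related Work

The closest work is [1], and we know of no other proof of its theorem. Rates for WVD go back to [2]. The change of rate at the boundary of (4) is known in the Gaussian sequence model; see Johnstone and Paul [3, Th. 3.1]. We verify the necessity of (4) for the sampled model (1), even when constants may depend on the signal.

The individual tools are classical. Bounding the hard thresholding risk through a second derivative follows Donoho and Johnstone [4]. Thresholds that grow like the square root of the distance from a critical scale appear in Delyon and Juditsky [5]. Our distortion bound is the usual source-condition estimate for Tikhonov regularization [6]. The lower bound uses Fano's method [7] and the category argument of the Banach–Steinhaus theorem. Our contribution is to combine these tools so that the smoothness of the filtered signal is never needed.

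### D. Paper Organization

Section II fixes the sampling and wavelet conventions. Section III recalls the algorithm and states the results, and Section IV concludes. Appendices A and B prove the upper bound, and Appendix C proves the lower bound. Appendix D verifies, for standard wavelets, two background properties that [1] takes as given.

## II. BACKGROUND ON SAMPLING AND WAVELETS

### A. Sampling

On $\mathbb R^N$, we use the per-sample norm $\|x\|^2:=N^{-1}\sum_n|x(n)|^2$ and its inner product. The discrete Fourier transform (DFT) is $X_k:=N^{-1}\sum_nx(n)e^{-2\pi ikn/N}$, so that $\|x\|^2=\sum_k|X_k|^2$.

Following [1, Sec. II], we form $x=Sf$ by restricting $f$ to the frequencies $|k|<N/2$ and averaging over each interval $[n/N,(n+1)/N)$. If $F_k$ denotes the Fourier coefficients of $f$, then $X_{N/2}=0$ and

$$X_k=\omega(k/N)F_k\quad(|k|<N/2),\qquad \omega(\xi):=e^{i\pi\xi}\frac{\sin\pi\xi}{\pi\xi}. \tag{5}$$

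Note that $2/\pi\le|\omega|\le1$ on $[-1/2,1/2]$.

The letters $C$ and $c$ denote positive constants. They may depend on the fixed parameters and the wavelet family, but not on $N$, $j$, or $f$.

### B. Besov Spaces

For an array $w=(w_{j,\ell})$ indexed by scale and location, put

$$\|w\|_{b}:=\Big(\sum_j2^{jq(s+1/2-1/p)}\|w_{j,\cdot}\|_{\ell_p}^q\Big)^{1/q}. \tag{6}$$

We fix a coarsest wavelet scale $j_0$ and label the scaling coefficients as scale $j_0-1$. Scale $j$ then has at most $2^{j+1}$ coefficients.

We use the standard wavelet characterization of Besov spaces [8]. For periodized orthonormal wavelets from an $R$-regular multiresolution analysis with $R>s$, the norm (6) of the coefficients of $f$ is equivalent to its $B^s_{p,q}$ norm $\|f\|_B$. We also use the resulting embedding into the Sobolev space $B^u_{2,2}$:

$$\sum_k(1+|k|)^{2u}|F_k|^2\le C\|f\|_B^2,\qquad 0<u<s_*. \tag{7}$$

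### C. Discrete Wavelet Transform

Let $\{\psi^N_{j,\ell}\}$ be an orthonormal discrete wavelet basis of $\mathbb R^N$, with DFTs $\Psi_{j,\ell}(k)$. The vectors at one scale are circular shifts of each other. Put $w_{j,\ell}:=\langle x,\psi^N_{j,\ell}\rangle$. We call the wavelets *sufficiently smooth* if, uniformly in $N$,

- **(W1)** $\|w\|_b\le C_0\|f\|_B$ whenever $x=Sf$;
- **(W2)** $\sum_k(1+|k|)^{2\nu}|\Psi_{j,\ell}(k)|^2\le C2^{2j\nu}$.

Both properties belong to the setting of [1]. The first is [1, eq. (15)], and the second is the vaguelette normalization $\kappa_j\approx2^{j\nu}$ of [1, App. A]. Appendix D proves them for Meyer wavelets and for Daubechies wavelets of high enough order.

## III. FORWARD AND ITS ASYMPTOTIC PERFORMANCE

### A. ForWaRD Algorithm

The algorithm takes a parameter $\tau\ge0$ and deterministic threshold factors $\rho_j\ge0$.

*1) Fourier shrinkage:* Multiply the DFT of $y$ by $\lambda_k/H_k$, where $\lambda_k:=|H_k|^2/(|H_k|^2+\tau)$. The result is the retained signal $x_\tau$, whose DFT is $\lambda_kX_k$, plus centered Gaussian noise. Each scale-$j$ wavelet coefficient of this noise has variance

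$$\sigma_{j,\tau}^2=\frac{\sigma^2}{N}\sum_k\frac{\lambda_k^2|\Psi_{j,\ell}(k)|^2}{|H_k|^2}\ \le\ \sigma_{j,0}^2=:\sigma_j^2. \tag{8}$$

*2) Wavelet shrinkage:* Keep the wavelet coefficients whose magnitudes exceed $\rho_j\sigma_{j,\tau}$ and set the others to zero. The inverse transform gives the estimate $\hat x$.

The case $\tau=0$ is the WVD.

### B. How the Error Splits

Let $Z$ be standard normal, and put $G(t):=\mathbb E[Z^2\mathbf 1\{|Z|>t\}]$ for real $t$. We measure the Fourier distortion, the signal lost to thresholding, and the leaked noise by

$$D:=\|x-x_\tau\|^2,\quad L:=\sum_{j,\ell}\min(|w_{j,\ell}|,\rho_j\sigma_j)^2,\quad V:=\sum_{j,\ell}\sigma_j^2G(\rho_j). \tag{9}$$

*Proposition 1:* For every $x\in\mathbb R^N$, every $\tau\ge0$, and all $\rho_j\ge0$,

$$\mathbb E\|\hat x-x\|^2\le18D+16L+4V. \tag{10}$$

The proof is in Appendix A. Only $D$ depends on $\tau$. In particular, $L$ involves the coefficients of $x$ itself.

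### C. Decay Rate and Optimality

The threshold factors are not specified in [1], which refers to the literature for a judicious choice. Some choice is needed, since $\tau=0$ and $\rho_j\equiv0$ give an MSE of order $N^{2\nu}$. We cover an explicit choice and also every choice that works for the WVD.

*Proposition 2:* Assume (2), (4), (W1), and (W2), and fix $M>0$. Let $0\le\tau\le CN^{-\beta}$ with

$$\beta>\max\Big(\frac r2,\ \frac{r\nu}{s_*}\Big). \tag{11}$$

Use either the factors

$$\rho_j=2\sqrt{(2\nu+1)(j-m)_+},\qquad m:=\frac{\log_2N}{2s+2\nu+1}, \tag{12}$$

or any deterministic factors for which the WVD has MSE $O(N^{-r})$ uniformly over $\|w\|_b\le C_0M$. Then

$$\sup_{\|f\|_B\le M}\mathbb E\|\hat x-Sf\|^2\le CN^{-r}. \tag{13}$$

Condition (11) is exactly [1, eq. (28)]. It says that $a:=r/(2\beta)$ satisfies $a<1$ and $2\nu a<s_*$, which is all that the distortion bound needs. See Appendix B for the proof.

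*Proposition 3:* Assume (2), and fix $M>0$. Let $\eta_N>0$. Suppose that a sequence of estimators has MSE $O(\eta_N)$ for each $f$ with $\|f\|_B<M$, with constants that may depend on $f$. Then $\liminf_N N^r\eta_N>0$. If (4) fails, then $N^r\eta_N\to\infty$.

Appendix C proves both assertions with one construction. Together, Propositions 2 and 3 establish [1, Prop. 3] for exactly those $(s,p,q,\nu)$ in its stated range for which it is true. For example, $p=q=4/3$, $\nu=1$, and $s=0.6$ satisfy the published hypotheses, but (4) requires $s>3/4$, so no estimator attains the rate $N^{-r}$ there.

## IV. CONCLUSIONS

In the error bound (10), Fourier shrinkage costs only a constant multiple of the distortion it causes. With sufficiently smooth wavelets and the tuning of Proposition 2, this gives ForWaRD's optimal rate throughout the dense range. The argument uses only the size of the frequency response, so it also covers irregular responses satisfying (2). The factors (12) depend on $s$, and we have not treated data-driven choices of $\rho_j$ or $\tau$.

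## APPENDIX A
## BOUND ON THE TOTAL FORWARD MSE

We prove Proposition 1. Let $T(t):=t\,\mathbf 1\{|t|>\rho\}$ with $\rho\ge0$. We first show that

$$\mathcal E:=\mathbb E\,(T(\mu+Z)-\mu)^2\le4\min(|\mu|,\rho)^2+2G(\rho). \tag{14}$$

By symmetry, take $\mu\ge0$. The error equals $Z$ if the observation is kept, which forces $|Z|>\rho-\mu$. Otherwise it equals $-\mu$, and $\mu\le\rho+|Z|$. Hence

$$\mathcal E\le\mu^2+G(\rho-\mu)\qquad\text{and}\qquad \mathcal E\le2\rho^2+2.$$

The derivative $G'(t)=-\sqrt{2/\pi}\,t_+^2e^{-t^2/2}$ gives $G''(t)\le\sqrt{2/\pi}\,t_+^3e^{-t^2/2}<1$. Therefore

$$G(\rho-\mu)\le G(\rho-\mu)+G(\rho+\mu)\le2G(\rho)+\mu^2,$$

and the first bound yields $\mathcal E\le2\mu^2+2G(\rho)$. Since $1=\mathbb EZ^2\le\rho^2+G(\rho)$, the second yields $\mathcal E\le4\rho^2+2G(\rho)$. This proves (14).

Now write the wavelet coefficients of $x_\tau$ as $w_{j,\ell}+e_{j,\ell}$, so that $\sum e_{j,\ell}^2=D$. Apply (14), rescaled by $\sigma_{j,\tau}$, to each coefficient. No independence is needed. Using $\sigma_{j,\tau}\le\sigma_j$ and $\min(|w+e|,\theta)\le\min(|w|,\theta)+|e|$, we get

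$$\mathbb E\|\hat x-x_\tau\|^2\le4\sum_{j,\ell}\min(|w_{j,\ell}+e_{j,\ell}|,\rho_j\sigma_j)^2+2V\le8L+8D+2V.$$

Finally, $\|\hat x-x\|^2\le2\|\hat x-x_\tau\|^2+2D$ gives (10). $\square$

## APPENDIX B
## DECAY RATE OF THE THREE ERROR TERMS

By (10), Proposition 2 follows once $D$, $L$, and $V$ are each at most $CN^{-r}$.

### A. Bounding the Fourier Distortion

Let $a=r/(2\beta)$. Since $0<a<1$, we have $1-\lambda_k\le\min(1,\tau/|H_k|^2)\le(\tau/|H_k|^2)^a$. Since $2\nu a<s_*$, relations (2), (5), and (7) give

$$D=\sum_k(1-\lambda_k)^2|X_k|^2\le C\tau^{2a}\sum_k(1+|k|)^{4\nu a}|F_k|^2\le CN^{-2a\beta}=CN^{-r}.$$

### B. Bounding the Wavelet Terms for the Factors (12)

The definition of $m$ gives $N^{-r}=2^{-2ms}$. By (2), (8), and (W2),

$$\sigma_j\le CN^{-1/2}2^{j\nu}=C\,2^{-m(s+1/2)}2^{(j-m)\nu}. \tag{15}$$

For $t\ge0$, we have $G(t)\le e^{-t^2/4}\,\mathbb E[Z^2e^{Z^2/4}]=Ce^{-t^2/4}$. Thus, because $2<e$,

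$$V\le C2^{-2ms}\sum_j2^{(2\nu+1)(j-m)}e^{-(2\nu+1)(j-m)_+}\le CN^{-r}.$$

Property (W1) gives $\|w_{j,\cdot}\|_{\ell_p}\le C2^{-j(s+1/2-1/p)}$. If $p>2$, Hölder's inequality gives the same bound with $p=2$, for which $\delta=2s>0$. So we may assume $p\le2$. Scales $j\le m$ contribute nothing to $L$. At the other scales, we use $\min(|w|,\theta)^2\le|w|^p\theta^{2-p}$ and (15):

$$L\le C\sum_{j>m}2^{-jp(s+1/2-1/p)}(\rho_j\sigma_j)^{2-p}\le C2^{-2ms}\sum_{j>m}(j-m)^{1-p/2}\,2^{-\delta(j-m)}\le CN^{-r}.$$

This proves (13) for the factors (12), including the WVD case $\tau=0$.

### C. Other Threshold Factors

Suppose instead that the WVD has MSE $O(N^{-r})$ uniformly over $\|w\|_b\le C_0M$. Its MSE at the zero signal is exactly $V$.

The clipped array $w'_{j,\ell}:=\min(|w_{j,\ell}|,\rho_j\sigma_j)$ also lies in this ball. If $w'_{j,\ell}$ receives negative noise, its thresholded value is at most zero, so the error is at least $w'_{j,\ell}$. This happens with probability $1/2$. Hence the WVD's MSE at $w'$ is at least $L/2$, and again $L+V=O(N^{-r})$. $\square$

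## APPENDIX C
## LOWER BOUND ON THE DECAY RATE

We prove Proposition 3. We use Fano's inequality in the following form [7, Ch. 2]. If $K\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\kappa$, then every test among them has average error probability at least $1-(\kappa+\ln2)/\ln K$.

### A. Worst-Case Error Over a Ball

Fix an integer $d\ge2$, and let $j=\lceil m\rceil+d$, with $m$ as in (12). The constants below do not depend on $d$.

Let $g_\ell$, $0\le\ell<2^j$, be the periodized Meyer wavelets at scale $j$. They are real and orthonormal, belong to a basis that is $R$-regular for every $R$, and contain only the frequencies $2^j/3\le|k|\le2^{j+2}/3$ [8]. For large $N$, we have $2^{j+2}\le N$. By (2) and (5), every $g$ in their span then satisfies

$$\|Sg\|\ge\tfrac2\pi\|g\|_{L_2},\qquad\|\mathcal HSg\|\le C2^{-j\nu}\|g\|_{L_2}. \tag{16}$$

For a small $\varepsilon>0$, set

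$$A:=\varepsilon\sqrt d\;2^{-m(s+1/2)+d\nu},\qquad Q:=\big\lfloor d^{-p/2}\,2^{m-d(\delta+2\nu)}\big\rfloor.$$

Since $\delta+2\nu=p(s+\nu+1/2-1/p)>0$, we have $1\le Q\le2^m$ for large $N$. We can therefore fix $Q$ disjoint blocks of $2^d$ indices. Draw one index $\ell_i$ uniformly and independently from each block, and put $f=A\sum_ig_{\ell_i}$. Then

$$\|f\|_B\le C2^{j(s+1/2-1/p)}AQ^{1/p}\le C\varepsilon.$$

Replacing a single index $\ell$ by $\ell'$ changes the law of $y$ by the divergence

$$\frac{NA^2}{2\sigma^2}\|\mathcal HS(g_\ell-g_{\ell'})\|^2\le CNA^22^{-2j\nu}\le C\varepsilon^2d.$$

Choose $\varepsilon$, independently of $d$, so that $\|f\|_B\le M$ and this divergence is at most $(d\ln2)/4$. Apply Fano's inequality conditionally on the other indices. Any guess of $\ell_i$ is then wrong with probability at least $1-1/4-1/d\ge1/4$.

Given any estimator $\hat x$, let $\hat f$ be the member of this finite family for which $S\hat f$ is nearest to $\hat x$. The triangle inequality and (16) give $\|\hat x-Sf\|\ge\|\hat f-f\|_{L_2}/\pi$. Each wrong index contributes $2A^2$ to $\|\hat f-f\|_{L_2}^2$, so the average MSE is at least $QA^2/(2\pi^2)$. Hence, for each $d\ge2$ and all sufficiently large $N$,

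$$\inf_{\hat x}\sup_{\|f\|_B\le M}\mathbb E\|\hat x-Sf\|^2\ge c\,d^{1-p/2}\,2^{-\delta d}\,N^{-r}. \tag{17}$$

### B. Signal-Dependent Constants

Let $\hat x_N$ be the estimators in Proposition 3. By Fatou's lemma, their MSEs are lower semicontinuous in $f$. Thus the sets

$$\{f:\ \mathbb E\|\hat x_N-Sf\|^2\le K\eta_N\ \text{ for all }N\ge K\},\qquad K=1,2,\ldots,$$

are closed in the Banach space $B^s_{p,q}$. They cover an open ball. By Baire's theorem, one of them contains a closed ball, say with center $f_0$ and radius $M'>0$.

For $N\ge K$, the translated estimator $\hat x_N(y+\mathcal HSf_0)-Sf_0$ then has MSE at most $K\eta_N$ whenever $\|f\|_B\le M'$. Applying (17) with radius $M'$ gives

$$\liminf_N N^r\eta_N\ge(c/K)\,d^{1-p/2}\,2^{-\delta d}\qquad\text{for every }d\ge2.$$

Taking $d=2$ proves the first assertion. If $\delta\le0$, then $p<2$, and letting $d\to\infty$ proves the second. $\square$

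## APPENDIX D
## VERIFICATION OF THE WAVELET PROPERTIES

Take a real $R$-regular multiresolution analysis with $R>\max(s,\nu)$ and scaling function $\phi$. Assume that $\Phi(\xi):=\int\phi(t)e^{-2\pi i\xi t}dt$ has no zero on $[-1/2,1/2]$. Meyer wavelets and Daubechies wavelets of high enough order qualify.

The periodized wavelets and the filterbank vectors are related by $\psi_{j,\ell}=N^{-1/2}\sum_n\psi^N_{j,\ell}(n)\phi_{J,n}$. So the $k$th Fourier coefficient of $\psi_{j,\ell}$ is $\Psi_{j,\ell}(k)\Phi(k/N)$. The sum in (W2) is therefore at most $C\|\psi_{j,\ell}\|^2_{B^\nu_{2,2}}\le C2^{2j\nu}$, by the wavelet characterization.

The same identity and (5) give $w_{j,\ell}=\langle P_Nf,\psi_{j,\ell}\rangle_{L_2}$. Here, $P_N$ multiplies $F_k$ by $(\omega/\overline\Phi)(k/N)$ for $|k|<N/2$ and by zero otherwise. The function $\omega/\overline\Phi$ is smooth on $[-1/2,1/2]$. Summation by parts therefore writes $P_N$ as a linear combination of projections onto frequency intervals, with coefficients whose absolute sum is bounded in $N$.

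By M. Riesz's theorem, these projections are uniformly bounded on $L_p$ for $1<p<\infty$ [9, Ch. VII]. Since $P_N$ commutes with finite differences, the definition of the Besov norm by moduli of smoothness gives $\|P_Nf\|_B\le C\|f\|_B$. The wavelet characterization now yields (W1). $\square$
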